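# Gaussian Process Collocation with a Nugget Can Forget the Boundary Conditions of a Nonlinear PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian process method of Chen, Hosseini, Owhadi and Stuart converges when the solution of the PDE lies in the reproducing kernel Hilbert space. In practice it is run with a small diagonal regularization, or nugget, and on solutions outside that space. We determine how far the hypothesis can be weakened for global minimizers of the regularized problem with a fixed kernel. Our model is $-\Delta u+u^3=f$ on a cube of dimension $d\ge2$.

1. Take a Gaussian kernel, uniform grids, and a fixed or polynomially small nugget. If the equation has a solution that is entire on $\mathbb C^d$, the method converges to it whatever the boundary data. For analytic solutions, a fixed nugget and $M$ interior points, the transition to correct convergence occurs at $M^{1-\Theta(1/\log\log M)}$ boundary points.
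2. With the same kernels and nuggets, the method fails on uniform grids for the standard viscous Burgers benchmark. It converges almost surely for uniformly random points with a fixed share on the boundary.
3. Take a Matérn kernel of Sobolev order $s$, uniform grids and a fixed nugget, and let $2+d/2<r<s$. The method converges for all solutions in $H^r$ if and only if $r\ge2+(s-2)/d$. Below this threshold, explicit sources make it converge to the solution with boundary value $+\infty$.

## 1. Introduction

Adding a small diagonal matrix to an ill-conditioned one is among the oldest remedies in numerical computation. Geostatisticians named the added term a nugget, and Gaussian process (GP) regression interprets it as observation noise. The remedy has since followed GPs into scientific computing. Chen, Hosseini, Owhadi and Stuart [1] solve a nonlinear PDE by minimizing a reproducing kernel Hilbert space (RKHS) norm subject to the equation at collocation points, and all their computations use a nugget.

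Their convergence theorem has two main hypotheses: the interior and boundary points become dense, and the unique solution belongs to the RKHS. The second is very restrictive for the Gaussian kernel used in their experiments. One would like to replace it by ordinary smoothness of the solution. We show, for the regularized method and two equations from [1], where this stops being possible:

- For Gaussian kernels on uniform grids, even analyticity of the solution is insufficient.
- For Matérn kernels on uniform grids, there is an exact Sobolev threshold.
- In both cases we identify the wrong limit in explicit elliptic examples, and find how many boundary points restore convergence.

### 1.1. Summary of the Main Results

Let $d\ge2$ and $\Omega=(-\frac12,\frac12)^d$. The running example of [1] is

$$\mathcal P(u):=-\Delta u+u^3=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega .\tag{1.1}$$

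We take $f$ Hölder continuous on $\overline\Omega$ and $g$ continuous. There is then a unique solution $u^\star\in C^2(\Omega)\cap C(\overline\Omega)$.

#### 1.1.1. The Regularized Problem

Fix a kernel $K$ on $\mathbb R^d$ with RKHS $(\mathcal U,\|\cdot\|)$. Choose $M$ interior points and $M_\partial\le M$ boundary points. Let $\boldsymbol\phi$ list the point evaluations at all these points and the evaluations of $-\Delta$ at the interior ones. Put $\Theta=K(\boldsymbol\phi,\boldsymbol\phi)$. With the nugget of [1, App. A], the method is

$$\begin{aligned}&\operatorname*{minimize}_{\mathbf z}\quad \mathbf z^T(\Theta+\eta R)^{-1}\mathbf z\\ &\text{s.t.}\quad z^{(2)}_m+(z^{(1)}_m)^3=f(x_m)\ \ (x_m\in\Omega),\qquad z_m^{(1)}=g(x_m)\ \ (x_m\in\partial\Omega).\end{aligned}\tag{1.2}$$

Its output is $u^\dagger=K(\cdot,\boldsymbol\phi)(\Theta+\eta R)^{-1}\mathbf z^\dagger$, where $\mathbf z^\dagger$ is any global minimizer. Here $\eta>0$ and $R=\operatorname{diag}(I,\kappa I)$. We assume that the entries of $R$ stay in a compact subset of $(0,\infty)$. This covers both $R=I$ and the trace scaling proposed in [1].

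All limits are taken as $M\to\infty$. We write

$$\lambda=\eta/M,\qquad \varepsilon=M_\partial/M .$$

A *uniform grid* has the same spacing in the interior and on the boundary, so that $\varepsilon\asymp M^{-1/d}$.

#### 1.1.2. Gaussian Kernels

Let $K(x,y)=\exp(-\sum_i(x_i-y_i)^2/2\sigma_i^2)$, with fixed lengthscales $\sigma_i$.

**Assumption 1.1.** We have $e^{-(\log M)^2}\le\eta\le1$, and there is $c>0$ such that the following holds for large $M$. Each cube in $\overline\Omega$ of side $a\ge(\log M)^{-5}$ contains at least $ca^dM$ interior points. Each $(d-1)$-dimensional cube of such a side, in a face carrying boundary data, contains at least $ca^{d-1}M_\partial$ boundary points.

Uniform grids satisfy the condition on the points. By Chernoff's bound and the Borel–Cantelli lemma, independent uniform points satisfy it almost surely if $M_\partial$ is at least a positive power of $M$. Define

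$$n=\left\lceil\frac{\log(1/\lambda)}{\log\log(1/\lambda)}\right\rceil,\qquad \Lambda_M=\frac{\log(M/M_\partial)}{n}.$$

A function is *analytic on $\overline\Omega$* if it is real analytic in a neighborhood of $\overline\Omega$. It is *entire* if it extends holomorphically to $\mathbb C^d$.

**Theorem 1.2.** Consider (1.1) with a Gaussian kernel, under Assumption 1.1.

1. If $\Lambda_M\to0$ and $u^\star$ is analytic on $\overline\Omega$, then $u^\dagger\to u^\star$ uniformly on $\overline\Omega$.
2. Let $f$ be analytic on $\overline\Omega$. There is a compact set $\mathcal C\subset C(\overline\Omega)$, depending only on $f$, that consists of solutions of $\mathcal P(u)=f$ analytic on $\overline\Omega$ and has the following property. If $\Lambda_M\to\infty$, then $\operatorname{dist}(u^\dagger,\mathcal C)\to0$ for every continuous $g$.
3. If $\Lambda_M\to\infty$ and $f=\mathcal P(w)$ with $w$ entire, then $u^\dagger\to w$ uniformly on $\overline\Omega$ for every continuous $g$.

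For a fixed nugget, the transition thus lies at $M_\partial=M^{1-\Theta(1/\log\log M)}$. On uniform grids with $\eta=M^{-k}$ we have $\Lambda_M\asymp(1+k)^{-1}\log\log M$, which diverges for every fixed $k\ge0$. In that regime:

- For $f=0$ and $g=1$, the output tends uniformly to $0$.
- For $g=0$ and any analytic $f$ that is nonzero at a corner, $u^\star$ is not a limit point of the outputs. Indeed, a solution in $C^2(\overline\Omega)$ would have $u=\Delta u=0$ at each corner.
- The test solution of [1, §1.1.4] is a trigonometric polynomial. The method converges to it, but would do so with any other continuous boundary data.

The failure is caused by the nonlinearity. For Poisson's equation with a polynomial source, the same kernels, nuggets and grids give convergence for all continuous $g$ (Proposition 3.3).

The second equation we take from [1] is, for fixed $\nu>0$,

$$\begin{gathered}\mathcal P(u):=u_t+uu_x-\nu u_{xx}=0\quad\text{in }\Omega=(-1,1)\times(0,1),\\ u(x,0)=-\sin\pi x,\qquad u(\pm1,t)=0 .\end{gathered}\tag{1.3}$$

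Here $\boldsymbol\phi$ evaluates $u,u_t,u_x,u_{xx}$ at interior points, $R$ has four blocks, and the boundary points lie on the three sides carrying data.

**Theorem 1.3.** Consider (1.3) with a Gaussian kernel, under Assumption 1.1. If $\inf_M M_\partial/M>0$, then $u^\dagger\to u^\star$ uniformly. If $\Lambda_M\to\infty$, then

$$\liminf\|u^\dagger-u^\star\|_{L^\infty(\Omega)}\ge\tfrac12,\qquad \liminf\|u^\dagger-u^\star\|_{L^1(\Omega)}>0 .$$

It is reported in [1, §3.5] that random points outperformed a uniform grid for this equation. Theorem 1.3 separates the two designs asymptotically. What matters in this limit is the share of boundary points.

#### 1.1.3. Matérn Kernels

Now let $\|u\|^2=\int(\sigma^{-2}+|\xi|^2)^s|\hat u|^2\,d\xi$ with $s>2+d/2$, and fix $\eta>0$. The interior points form a grid of spacing $h$, and the boundary points a grid of spacing $h_\partial\le h$, where $1/h$ and $1/h_\partial$ are integers.

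Let $u_\infty$ be the increasing limit of the solutions of (1.1) with $g\equiv k$ as $k\to\infty$. This is the *large solution* of Keller and Osserman. It solves $\mathcal P(u)=f$ in $\Omega$ and tends to $+\infty$ at $\partial\Omega$.

**Theorem 1.4.** In this setting, let $2+d/2<r<s$ and put $M_*=M^{(s-r)/(s-2)}$.

1. If $\liminf M_\partial/M_*>0$ and $u^\star\in H^r(\Omega)$, then $u^\dagger\to u^\star$ locally uniformly in $\Omega$.
2. Suppose that $\gamma=r-2-d/2$ is not an even integer, and let $f(x)=|x|^\gamma$. If $M_\partial/M_*\to0$, then $u^\dagger\to u_\infty$ locally uniformly in $\Omega$ for every continuous $g$. For suitable $g$, the true solution belongs to $H^{r'}(\Omega)$ for all $r'<r$.

**Corollary 1.5.** In the same setting, take uniform grids and $2+d/2<r<s$. The method converges locally uniformly for every $u^\star\in H^r(\Omega)$ if and only if

$$r\ \ge\ 2+\frac{s-2}{d}.$$

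*Proof.* Here $M_\partial\asymp M^{1-1/d}$. Sufficiency is part 1. For necessity, apply part 2 with a slightly larger value of $r$. ∎

For example, take $d=2$, $s>6$, $f=|x|$ and $g=0$. On uniform grids, every fixed nugget makes the method converge to the solution with infinite boundary values.

### 1.2. Relevant Literature

Convergence for solutions in the RKHS was proved in [1]. Batlle et al. [2] obtained rates, and Bacchetta, Ehring and Haasdonk [3] removed the uniqueness assumption and treated greedy points. All three assume a solution in the RKHS. Matérn kernels are used with this method in [4].

Kernel interpolation can converge outside the native space [5], and [6] studies physics-informed kernel learning with such targets. The closest positive result for nonlinear PDEs is that of Baptista et al. [7]. They prove convergence outside the RKHS for a method that penalizes a negative Sobolev norm of the residual and keeps the boundary conditions as constraints. Problem (1.2) also appears to keep them as constraints, but the nugget turns them into a penalty. We know of no earlier proof that (1.2) can converge to a wrong limit for a well-posed problem.

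Imbalance between interior and boundary losses is a familiar difficulty in training physics-informed networks [8, 9]. Our results concern exact global minimizers, so training plays no part.

Several ingredients are borrowed:

- Proposition 2.1 is the ridge regression identity. A slack-variable formulation of this kind appears in [10].
- The resulting loss is that of orthogonal distance regression, whose bias in nonlinear models is classical [11].
- Regularized Gaussian kernels are known to resolve only logarithmically many frequencies [12]. Extrapolation through polynomial growth bounds is studied in [13].
- The interior bound is due to Keller and Osserman [14, 15], and uniqueness on all of $\mathbb R^d$ to Brezis [16]. The dilation in Lemma 4.3 is standard in the theory of large solutions.
- The auxiliary function in Subsection 3.3 is that of Li and Yau [17], written in Burgers variables.

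### 1.3. Outline of Article

Section 2 rewrites (1.2) as a variational problem and collects basic estimates. Section 3 treats Gaussian kernels and Section 4 treats Matérn kernels. Section 5 discusses the scope of the results.

## 2. The Nugget as Orthogonal Distance Regression

Constants $c,C$ do not depend on $M$, and estimates are asserted for large $M$. We write $\|G\|_Q=\sup_Q|G|$. The mean over a finite set $X$ is $\langle G\rangle_X$. The subscripts $\Omega$ and $\partial$ on a mean refer to the interior and boundary points. We also use the quasi-norm

$$[G]_X=\langle|G|^{2/3}\rangle_X^{3/2}\le\langle G^2\rangle_X^{1/2}.$$

We use standard elliptic theory [18], including interior analyticity [19], and the classical theorems of Markov, Chebyshev, Bernstein and Jackson on polynomials [20].

### 2.1. The Variational Problem

For (1.1), define pointwise

$$D(u)=\min\{a_1^2+a_2^2/\kappa:\ -\Delta u+a_2+(u+a_1)^3=f\}.$$

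For (1.3), $D(u)$ is likewise the squared $R^{-1}$-distance from $(u,u_t,u_x,u_{xx})$ to the set of vectors satisfying the equation.

**Proposition 2.1.** The output $u^\dagger$ minimizes over $\mathcal U$ the functional

$$J(u)=\lambda\|u\|^2+\langle D(u)\rangle_\Omega+\varepsilon\langle(u-g)^2\rangle_\partial .\tag{2.1}$$

*Proof.* For fixed $\mathbf z$,

$$\mathbf z^T(\Theta+\eta R)^{-1}\mathbf z=\min_u\Big\{\|u\|^2+\eta^{-1}\big|R^{-1/2}(\mathbf z-\boldsymbol\phi(u))\big|^2\Big\},$$

with minimizer $K(\cdot,\boldsymbol\phi)(\Theta+\eta R)^{-1}\mathbf z$. Exchange the minimizations over $u$ and over feasible $\mathbf z$. The latter decouples over the points, and multiplication by $\eta/M$ gives (2.1). ∎

Let $\rho=\mathcal P(u)-f$ be the residual. Perturbing only $-\Delta u$, or only $u_t$, shows that

$$D\le C\rho^2.\tag{2.2}$$

Put $N=1+u^2$ for (1.1) and $N=1+|u|+|u_x|$ for (1.3). Expanding the constraint gives $|\rho|\le CN(D^{1/2}+D^{3/2})$. Jensen's inequality then yields

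$$[\rho]_X\le C\|N\|_X\big(\langle D\rangle_X^{1/2}+\langle D\rangle_X^{3/2}\big).\tag{2.3}$$

For (1.1) we also have, uniformly for bounded $u$ and small $\rho$,

$$D=(1+O(|\rho|))\,\omega(u)\rho^2,\qquad \omega(u)=\frac1{\kappa+9u^4}.\tag{2.4}$$

Indeed, the constraint reads $\rho=-a_2-a_1(3u^2+3ua_1+a_1^2)$. At the minimum $a_1=O(|\rho|)$ by (2.2), so Cauchy–Schwarz gives the lower bound. The choice $a_1=-3u^2\omega(u)\rho$ gives the upper bound.

Formula (2.4) says that a given residual costs less where $|u|$ is large. This drives Theorem 1.4(2).

**Remark 2.2.** The fully relaxed method of [1, §3.3.2], without a nugget, minimizes (2.1) with $D=\rho^2$ and $\eta=\beta^2$. Section 3 uses only (2.2) and (2.3), so Theorems 1.2 and 1.3 hold for that method too.

### 2.2. Three Basic Estimates

Let $S$ be a polynomial of degree at most $k$ on a box $Q$ of dimension $j\le d$ and bounded aspect ratio. By Markov's inequality, $|S|\ge\frac12\|S\|_Q$ on some cube in $Q$ of side $ck^{-2}\operatorname{diam}Q$. If each such cube contains a fraction at least $c'k^{-2j}$ of a finite set $X\subset Q$, then

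$$\|S\|_Q\le Ck^{3d}[S]_X.\tag{2.5}$$

The second estimate requires no boundary information.

**Lemma 2.3 (Keller–Osserman).** Let $u,w$ be $C^2$ on an open set $O$, with $|\mathcal P(u)-\mathcal P(w)|\le\delta$. Then

$$|u-w|(x)\le C_d\operatorname{dist}(x,\partial O)^{-1}+(4\delta)^{1/3}.$$

*Proof.* Take a ball of radius $a$ about $x$ whose closure lies in $O$. Let $b(y)=C_da/(a^2-|y-x|^2)$ with $C_d^2=8d+32$, so that $\Delta b\le b^3/4$. Recall that $u^3-w^3\ge(u-w)^3/4$ when $u\ge w$. At a positive maximum of $u-w-b-(4\delta)^{1/3}$ we would therefore have

$$\Delta(u-w)\ge\tfrac14(u-w)^3-\delta>\tfrac14b^3\ge\Delta b,$$

which is impossible. Exchange $u$ and $w$, and let $a$ increase. ∎

Third, let $\varphi=\prod_i\cos\pi x_i$ and $e=u-u^\star\in C^2(\overline\Omega)$. Testing Kato's inequality $\Delta|e|\ge\operatorname{sgn}(e)\Delta e$ against $\varphi$ gives, for (1.1),

$$d\pi^2\int_\Omega\varphi|e|+\frac14\int_\Omega\varphi|e|^3\le\int_\Omega\varphi|\rho|+\pi\int_{\partial\Omega}|e| .\tag{2.6}$$

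For Poisson's equation the same holds without the cubic term.

## 3. Gaussian Kernels

Throughout this section Assumption 1.1 holds. We translate $\Omega$ so that it is centered at the origin. The output will turn out to be nearly a polynomial of degree $2n$. A sufficiently small residual on $\Omega$ then stays small far outside $\Omega$, where the nonlinear equation is very restrictive.

### 3.1. Reduction to Polynomials

The definition of $n$ gives $n^n=\lambda^{-1+o(1)}$ and $C^n=\lambda^{-o(1)}$. Since $n\le C(\log M)^2$, inequality (2.5) applies to degrees up to $6n$, both on $\overline\Omega$ and on the faces carrying data. Chebyshev's inequality on lines through the origin gives

$$\|S\|_{t\Omega}\le\big(t+\sqrt{t^2-1}\big)^{\deg S}\|S\|_\Omega\qquad(t\ge1).\tag{3.1}$$

**Lemma 3.1.**

1. If $\lambda\|u\|^2\le1$, the Taylor polynomial $P$ of $u$ of degree $2n$ satisfies $\|u-P\|_{C^2(T\overline\Omega)}\le\lambda^{1/3}$ for each fixed $T$ and large $M$.
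2. If $\deg p\le n/4$ and $\|p\|_\Omega\le C$, there is $v\in\mathcal U$ with $\lambda\|v\|^2\le\lambda^{1/5}$ and $\|v-p\|_{C^2(\overline\Omega)}\le\lambda^{1/5}$.

*Proof.* Rescale the coordinates so that $\sigma_i=1$. By [21], $\mathcal U$ consists of the functions

$$u=e^{-x\cdot x/2}\sum_\mu c_\mu x^\mu,\qquad \|u\|^2=\sum_\mu\mu!\,c_\mu^2<\infty .$$

Hence $|u(z)|\le\|u\|e^{|z|^2}$ on $\mathbb C^d$. Apply Cauchy's estimate at radius $\sqrt n$. On any fixed complex ball, the Taylor remainder is at most $\lambda^{-1/2}C^nn^{-n}=\lambda^{1/2-o(1)}$. Cauchy's estimate also controls its derivatives, which proves part 1.

For part 2, put

$$v=p\,e^{-x\cdot x/2}G_m,\qquad G_m=\sum_{j\le m}\frac{(x\cdot x/2)^j}{j!},\tag{3.2}$$

with $m=\lfloor n/4\rfloor$. The polynomial $pG_m$ has degree at most $3n/4$ and coefficients at most $C^n$. Thus $\|v\|^2\le C^nn^{3n/4}=\lambda^{-3/4+o(1)}$. On fixed complex balls, $|v-p|\le C^n/m!=\lambda^{1/4+o(1)}$. ∎

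**Lemma 3.2.** Consider (1.1) or (1.3). Let $\delta=\delta_M\ge\lambda^{1/10}$ satisfy $n^k\delta\to0$ for every $k$. Suppose that $J(u)\le\delta^2$, and that $\|f-F\|_\Omega\le\delta$ for a polynomial $F$ of degree at most $6n$. For (1.3), suppose also that $\langle(u-g)^2\rangle_\partial\le1$. Then, with $P$ as in Lemma 3.1,

$$\|P\|_\Omega\le n^C,\qquad\|\mathcal P(P)-F\|_\Omega\le n^C\delta .$$

Moreover, $\mathcal P(u)-\mathcal P(P)\to0$ uniformly on bounded sets.

*Proof.* Put $A=\|P\|_\Omega$ and $S=\mathcal P(P)-F$. Let $j=2$ for (1.1) and $j=1$ for (1.3). Markov's inequality and Lemma 3.1 give, on $\overline\Omega$,

$$N\le n^C(1+A)^j,\qquad |S-\rho|\le n^C(1+A)^j\delta .$$

By (2.3) and (2.5),

$$\|S\|_\Omega\le n^C(1+A)^j\delta\le(1+A)^j.\tag{3.3}$$

For (1.1), the identity $P^3=\Delta P+F+S$ gives $A^3\le Cn^4A+C+(1+A)^2$.

For (1.3), inequality (2.5) gives $|P|\le n^C$ on the side $x=-1$. Integrating $\frac12(P^2)_x=S+F-P_t+\nu P_{xx}$ from that side gives $A^2\le n^C(1+A)$.

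In both cases $A\le n^C$, and (3.3) gives the second bound. By (3.1), $P$ and its gradient are at most $C^n$ on any fixed bounded set. There $|\mathcal P(u)-\mathcal P(P)|\le C^n\lambda^{1/3}\to0$. ∎

### 3.2. The Nonlinear Elliptic PDE

*Proof of Theorem 1.2.* Choose a solution $w$ of $\mathcal P(w)=f$ that is analytic on $\overline\Omega$. In part 1 take $w=u^\star$, and in part 3 take the given function. In part 2, solve a Dirichlet problem on a slightly larger cube and use interior analyticity.

By Bernstein's theorem there are $T>1$, $\theta>0$ and polynomials $p_k$ of degree at most $k$ with

$$\|w-p_k\|_{C^2(T\overline\Omega)}\le Ce^{-\theta k}.$$

If $w$ is entire, $T$ and $\theta$ may be arbitrarily large. Extend $f$ to $T\overline\Omega$ as $\mathcal P(w)$. Put $p=p_{\lfloor n/4\rfloor}$ and $F=\mathcal P(p)$.

*Step 1: the objective is small.* Let $v$ be the function that Lemma 3.1(2) associates with $p$. By (2.2),

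$$J(u^\dagger)\le J(v)\le Ce^{-\theta n/2}+2\varepsilon\|w-g\|_{\partial\Omega}^2 .$$

The last term vanishes in part 1. In parts 2 and 3 it is negligible, since $\varepsilon=e^{-\Lambda_Mn}$. Lemma 3.2 therefore applies with $\delta=Ce^{-\theta n/4}$ and gives

$$\|\mathcal P(P)-F\|_\Omega\le e^{-\theta n/5}.$$

*Step 2: the equation holds outside $\Omega$.* Choose $t\in(1,T]$ with $6\log(t+\sqrt{t^2-1})<\theta/5$. By (3.1) and Lemma 3.2,

$$\mathcal P(u^\dagger)\to f\quad\text{uniformly on }t\Omega .\tag{3.4}$$

*Step 3: the limits.* Lemma 2.3 and (3.4) give

$$\limsup\|u^\dagger-w\|_\Omega\le\frac{2C_d}{t-1}.$$

If $w$ is entire, $t$ can be arbitrarily large. This proves part 3.

For part 2, let $\mathcal C$ be the set of restrictions to $\overline\Omega$ of all solutions of $\mathcal P(u)=f$ on $t\Omega$. It depends only on $f$, and its elements are analytic on $\overline\Omega$. Lemma 2.3 bounds these solutions, and hence their Laplacians, on compact subsets of $t\Omega$. Interior estimates then show that $\mathcal C$ is compact. By (3.4), the same argument shows that every subsequence of $u^\dagger$ has a further subsequence converging to an element of $\mathcal C$.

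In part 1 we have $\varepsilon=e^{-o(n)}$, so

$$\langle(u^\dagger-g)^2\rangle_\partial\le J(u^\dagger)/\varepsilon\le e^{-\theta n/3}.$$

Applying (2.5) to $P-p$ on each face gives $\|u^\dagger-g\|_{\partial\Omega}\to0$. Together with (3.4), the maximum principle gives $u^\dagger\to u^\star$ uniformly. ∎

### 3.3. Burgers' Equation

*Proof of Theorem 1.3.* Suppose first that $\varepsilon\ge c$. The solution is smooth on $\overline\Omega$, being the restriction of a smooth odd periodic solution. By Jackson's theorem, polynomials of degree at most $n/4$ approximate it in $C^2$ faster than any power of $n$.

Lemma 3.1(2) then gives $J(u^\dagger)\le\delta^2$ with $\delta$ as in Lemma 3.2. That lemma and (2.5) show, as above, that the residual and the boundary error tend to zero uniformly. The error $e=u^\dagger-u^\star$ solves

$$e_t+u^\dagger e_x+u_x^\star e-\nu e_{xx}=\rho .$$

Since $u^\star_x$ is bounded, the parabolic maximum principle gives $e\to0$ uniformly.

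Now let $\Lambda_M\to\infty$. Since $J(u^\dagger)\le J(0)\le\varepsilon$, Lemma 3.2 applies with $F=0$ and $\delta=\max(\varepsilon^{1/2},\lambda^{1/10})$. This $\delta$ is eventually smaller than $e^{-kn}$ for every $k$. Put $S=\mathcal P(P)$. By (3.1) and Markov's inequality, $S_x$ and $PS$ tend to zero uniformly on bounded sets.

Fix $0<\vartheta\le1/(4\nu)$, and set

$$y=P_x,\qquad Y=y-\vartheta P^2,\qquad \mathcal L=\partial_t+P\partial_x-\nu\partial_x^2 .$$

On bounded sets,

$$\mathcal LY=-(1-2\nu\vartheta)y^2+S_x-2\vartheta PS\le-\tfrac12y^2+o(1).$$

On the disc $|z|<T$ of the space-time plane, with $T\ge1$, let $b=\vartheta(1-|z|^2/T^2)^{-2}$. Then $|\nabla b|\le C_\vartheta b^{3/2}/T$ and $|b_{xx}|\le C_\vartheta b^2/T^2$.

Suppose that $Y-b$ has a positive maximum. At that point

$$\mathcal LY\ge\mathcal Lb,\qquad y>b\ge\vartheta,\qquad |P|\le(y/\vartheta)^{1/2}.$$

Hence $|\mathcal Lb|\le C_{\vartheta,\nu}\,y^2/T$ there. Fix $T$ so large that this bound is at most $y^2/4$ and that $b\le2\vartheta$ on $\overline\Omega$. We obtain $\vartheta^2/4\le o(1)$, which is false for large $M$.

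It follows that $P_x\le\vartheta(P^2+2)$ on $\overline\Omega$, and so $(\arctan P)_x\le2\vartheta$. Since $\vartheta$ is arbitrary,

$$\limsup_{M\to\infty}\ \sup_{x_1<x_2,\ t}\big(\arctan u^\dagger(x_2,t)-\arctan u^\dagger(x_1,t)\big)\le0 .$$

At the initial time, however, $u^\star$ equals $-1$ at $x=\frac12$ and $0$ at $x=1$. This gives the lower bound $\frac12$. Any $L^1$ limit point of $u^\dagger$ is nonincreasing in $x$. The continuous function $u^\star$ is not, which gives the $L^1$ statement. ∎

### 3.4. Comparison with a Linear PDE

**Proposition 3.3.** Replace (1.1) by $-\Delta u=f$, with $f$ a polynomial and $g$ continuous. For a Gaussian kernel on uniform grids, under Assumption 1.1, $u^\dagger\to u^\star$ locally uniformly in $\Omega$.

*Proof.* Fix $\vartheta>0$. Subtract a polynomial particular solution from $u^\star$, dilate the harmonic remainder slightly, and apply Runge's theorem for harmonic functions. This gives a fixed polynomial $p$ with $-\Delta p=f$ and $\|p-u^\star\|_\Omega\le\vartheta$.

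Use (3.2) with $m=n$. Since $(2\mu)!\le4^{|\mu|}(\mu!)^2$, we have $\|v\|^2\le n^C$. Also $\|v-p\|_{C^2(\overline\Omega)}\le\lambda^{1-o(1)}$. As $\varepsilon\ge cM^{-1/2}$ and $\lambda\le1/M$, it follows that $J(u^\dagger)\le2\varepsilon\vartheta^2$.

Here $D=\rho^2/\kappa$, so Lemma 3.1 and (2.5) give $\|\Delta(P-p)\|_\Omega\to0$. The root mean square of $P-p$ over the boundary points is at most $3\vartheta$. On each face, (2.5) and Markov's inequality bound its Lipschitz constant by $n^C$. The grid spacing times $n^C$ tends to zero, so $\int_{\partial\Omega}|P-p|\le C\vartheta$.

The linear form of (2.6), applied to $P-p$, gives $\limsup\int\varphi|u^\dagger-u^\star|\le C\vartheta$. Let $\vartheta\to0$ and use interior estimates. ∎

Poisson's equation has enough entire solutions to approximate any boundary data. By Lemma 2.3, equation (1.1) has at most one.

## 4. Matérn Kernels

We work in the setting of Subsection 1.1.3 and put

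$$q=s-2,\qquad\alpha=r-2\in(d/2,q),\qquad\ell=\lambda^{1/(2q)} .$$

Then $h/\ell\to0$, $Mh^d\to1$, and $\varepsilon/\ell^{2\alpha}\asymp M_\partial/M_*$. Fitting the source will cost about $\ell^{2\alpha}$, while violating the boundary condition costs about $\varepsilon$. Theorem 1.4 compares these two costs.

Fourier transforms are unitary. We use two standard facts about Sobolev spaces [22]. For $t\ge0$, one has $\|v^3\|_{H^t}\le C\|v\|_\infty^2\|v\|_{H^t}$. Also, the commutator of $(\sigma^{-2}-\Delta)^{q/2}$ with a test function has order $q-1$.

### 4.1. Sampling and Interior Bounds

Let $\|G\|_h^2=h^d\sum G(x)^2$, summed over a translate of $h\mathbb Z^d$.

**Lemma 4.1.** If $G=G_1+G_2$ with $G_i\in H^{t_i}(\mathbb R^d)$ and $t_i>d/2$, then

$$\big|\,\|G\|_h-\|G\|_{L^2}\big|\le C\sum_ih^{t_i}\|G_i\|_{H^{t_i}} .$$

*Proof.* Translate the lattice to $h\mathbb Z^d$. By Poisson summation, $\|G\|_h$ is the $L^2$ norm over $[-\pi/h,\pi/h]^d$ of $\sum_k\hat G(\xi+2\pi k/h)$. By Cauchy–Schwarz, the terms with $k\ne0$ contribute at most the stated bound. The same bound holds for the $L^2$ norm of $\hat G$ outside that cube. ∎

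Partition $\overline\Omega$ into congruent cubes $Q$ with side between $\ell$ and $2\ell$.

**Lemma 4.2.** Suppose that $u=u_M$ satisfies $J(u)=o(\ell^d)$. There are numbers $\delta=\delta_M\to0$ and polynomials $P_Q$ of degree less than $s$ such that, on each $Q$,

$$|u-P_Q|\le\delta,\qquad|\rho|\le C\delta\big(1+\|P_Q\|_Q^2\big).\tag{4.1}$$

Moreover, $|u|\le C/(\varphi+\ell)$ on $\overline\Omega$. Consequently $\rho\to0$ locally uniformly, and every subsequence of $u$ has a further subsequence converging locally uniformly to a solution of $\mathcal P(u)=f$ in $\Omega$.

*Proof.* Let $\delta$ be a large multiple of $(J(u)/\ell^d)^{1/2}$, plus the largest oscillation of $f$ on a cube. The Bramble–Hilbert lemma [23] and Sobolev embedding give $P_Q$ with

$$|u-P_Q|+|\Delta u-\Delta P_Q|\le C\ell^{q-d/2}\|u\|\le\delta\quad\text{on }Q .$$

Put $A=\|P_Q\|_Q$ and $S=\mathcal P(P_Q)-f(x_Q)$, where $x_Q$ is the center of $Q$. Then $|S-\rho|\le C\delta(1+A^2)$ on $Q$.

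The mean of $D$ over the interior points in $Q$ is at most $CJ(u)/\ell^d\le\delta^2$. The polynomial $S$ has bounded degree and $h/\ell\to0$. Thus (2.3) and (2.5) give $\|S\|_Q\le C\delta(1+A^2)$, which proves (4.1). Markov's inequality now gives $A^3\le C\ell^{-2}A+C(1+A^2)$, so $A\le C/\ell$.

Let $b=1/(\varphi+\ell)$. Then $b\ge\frac12$ and $\Delta b\le Cb^3$, and $b$ varies by a bounded factor on each $Q$. Let $m=\max_{\overline\Omega}|u|/b$. If the maximum is attained on the boundary, the bound $A\le C/\ell$ gives $m\le C$.

At an interior maximum we have $\operatorname{sgn}(u)\Delta u\le m\Delta b$. A cube containing that point has $A\le1+Cmb$. Therefore

$$m^3b^3=|u|^3\le m\Delta b+|f|+|\rho|\le C(1+m^2)b^3,$$

and again $m\le C$. The remaining assertions follow from (4.1) and interior estimates. ∎

### 4.2. Convergence to the True Solution

For $\omega_0>0$ and $W\in L^2(\mathbb R^d)$, define a smoothed function $v$ by

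$$\hat v(\xi)=m_0(\ell\xi)\hat W(\xi),\qquad m_0(\xi)=\frac{\omega_0}{\omega_0+|\xi|^{2q}} .\tag{4.2}$$

*Proof of Theorem 1.4(1).* Extend $u^\star$ to $W\in H^r(\mathbb R^d)$ and take $\omega_0=1$. Since $0<\alpha<q$, dominated convergence in Fourier space gives

$$\lambda\|v\|^2+\|v-W\|_{H^2}^2=o(\ell^{2\alpha}),\qquad\|v-W\|_{H^r}\to0 .$$

Consider $\mathcal P(v)-\mathcal P(W)$, and also the trace of $v-W$ on the hyperplane of each face. Each is $o(\ell^\alpha)$ in $L^2$ and bounded in $H^\alpha$. Apply Lemma 4.1 in dimensions $d$ and $d-1$. With (2.2), it gives

$$J(u^\dagger)\le J(v)=o(\ell^{2\alpha}).$$

Lemma 4.2 therefore applies. Since $\varepsilon\ge c\ell^{2\alpha}$, we also have $\langle(u^\dagger-g)^2\rangle_\partial\to0$.

On each face of a cube $Q$ that lies in $\partial\Omega$, the function $u^\dagger-g$ is uniformly within $o(1)$ of a polynomial of bounded degree. Applying (2.5) and summing over these faces gives $\int_{\partial\Omega}|u^\dagger-g|\to0$.

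On the concentric cube of half the side, $\varphi\ge c\|\varphi\|_Q$, because each factor of $\varphi$ is concave and nonnegative. Equivalence of norms on polynomials and (4.1) thus give

$$\int_\Omega\varphi|\rho|\le C\delta\Big(1+\int_\Omega\varphi\,|u^\dagger|^2\Big)\le C\delta\Big(1+\int_\Omega\varphi\,|u^\dagger-u^\star|^3\Big).$$

The last integral is absorbed by the left side of (2.6). Hence $\int\varphi|u^\dagger-u^\star|\to0$, and Lemma 4.2 makes the convergence locally uniform. ∎

### 4.3. Convergence to the Large Solution

From now on $f=|x|^\gamma$, so that $\alpha=\gamma+d/2$. Let $\mathcal W$ be the set of solutions of $\mathcal P(w)=f$ defined in some neighborhood of $\overline\Omega$. The function $u_\infty$ is finite and solves the equation in $\Omega$, by Lemma 2.3 and interior estimates.

**Lemma 4.3.** We have $u_\infty=\sup_{w\in\mathcal W}w$ in $\Omega$. If $\bar u$ solves $\mathcal P(\bar u)=f$ in $\Omega$ and $|\bar u(0)|\ge u_\infty(0)$, then $\bar u=u_\infty$.

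*Proof.* By comparison, $w\le u_\infty$ for all $w\in\mathcal W$. Let $v\in C^2(\Omega)$ satisfy $\mathcal P(v)\le f$. For $0<t<1$, the function $v_t(x)=t\,v(tx)$ satisfies $\mathcal P(v_t)\le t^{3+\gamma}f\le f$ on $t^{-1}\Omega$. It therefore lies below the solution on $t^{-1/2}\Omega$ with the same boundary values, and that solution belongs to $\mathcal W$. Letting $t\to1$ gives $v\le\sup_{\mathcal W}w\le u_\infty$. The choice $v=u_\infty$ proves the first claim.

Since $f\ge0$, we may also take $v=\pm\bar u$. One of these touches $u_\infty$ at the origin, and so equals $u_\infty$ by the strong maximum principle. It cannot be $-\bar u$, because $\mathcal P(-\bar u)=-f\not\equiv f$. ∎

We now compute the cost of fitting the singularity of $f$. If $\chi\in C_c^\infty$ equals $1$ near the origin, then

$$\widehat{\chi f}(\xi)=(c_\gamma+o(1))\,|\xi|^{-\gamma-d}\qquad(|\xi|\to\infty).\tag{4.3}$$

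The constant $c_\gamma$ does not depend on $\chi$, and is nonzero because $\gamma$ is not an even integer. For $a>0$, put

$$E(a)=c_\gamma^2\int_{\mathbb R^d}\frac{a|\xi|^{2q}}{a+|\xi|^{2q}}\,|\xi|^{-2\alpha-d}\,d\xi=E(1)\,a^{1-\alpha/q}.$$

This function is finite, continuous and strictly increasing.

*Proof of Theorem 1.4(2).* It suffices to show that every subsequence has a further subsequence converging to $u_\infty$. We may therefore assume that $\kappa$ converges, and define $\omega$ in (2.4) using its limit. By hypothesis,

$$h\le C\varepsilon=o(\ell^{2\alpha}).$$

Fix $t\in(d/2,\alpha)$. Since $t>1$, we have $h^t=o(\ell^\alpha)$.

*Step 1: upper bound.* We claim that, for each $w\in\mathcal W$,

$$\limsup\ell^{-2\alpha}J(u^\dagger)\le E\big(\omega(w(0))\big).\tag{4.4}$$

By (4.3) and elliptic regularity, $w$ is locally in $H^{r'}$ for every $r'<r$, and it is smooth away from the origin. Taking $g=w|_{\partial\Omega}$ already proves the last sentence of the theorem.

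Let $W=\chi_0w$, where the cutoff $\chi_0$ equals $1$ near $\overline\Omega$. Then $-\Delta W=\chi_0f+G_1$, with $G_1\in H^{t_1}$ for some $t_1\in(\alpha,q]$. Define $v$ by (4.2) with $\omega_0=\omega(w(0))$, and put

$$\Phi_\ell(\xi)=\ell^{-\gamma-d}\,\widehat{(-\Delta W)}(\xi/\ell).$$

Then $\Phi_\ell\to c_\gamma|\xi|^{-\gamma-d}$ in $L^2(\min(1,|\xi|^{2q})\,d\xi)$. For the term $\chi_0f$ this follows from (4.3) and dominated convergence. The term $G_1$ contributes $O(\ell^{t_1-\alpha})$ in this norm.

We have the identity

$$|\xi|^{2q}m_0^2+\omega_0(1-m_0)^2=\frac{\omega_0|\xi|^{2q}}{\omega_0+|\xi|^{2q}}.$$

Also, $(\sigma^{-2}+|\xi|^2)^s\le(1+\vartheta)|\xi|^{2s}+C_\vartheta$ for each $\vartheta>0$, and $\lambda=o(\ell^{2\alpha})$. Plancherel's theorem therefore gives

$$\lambda\|v\|^2+\omega_0\|\Delta(v-W)\|_{L^2}^2=(E(\omega_0)+o(1))\,\ell^{2\alpha}.\tag{4.5}$$

It also shows that $y\mapsto\ell^{-\gamma}(\Delta v-\Delta W)(\ell y)$ converges in $L^2$. Thus the residual concentrates at the origin.

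Let $G=\mathcal P(v)-\mathcal P(W)$. Both $G$ and $v-W$ tend to zero in $H^t$, and hence uniformly. Moreover $\|v^3-W^3\|_{L^2}=o(\ell^\alpha)$, because $W\in H^{\alpha+1}$.

Choose $\psi\in C_c^\infty$ with $\psi^2\ge\omega(w)$ on $\overline\Omega$ and $\psi(0)^2\le\omega_0+\vartheta$. By (2.4), Lemma 4.1 and the concentration just noted,

$$\langle D(v)\rangle_\Omega\le(1+o(1))\|\psi G\|_h^2=\psi(0)^2\|\Delta(v-W)\|_{L^2}^2+o(\ell^{2\alpha}).$$

The boundary term of $J(v)$ is $O(\varepsilon)=o(\ell^{2\alpha})$, whatever the continuous function $g$ is. Combining these estimates with (4.5) and letting $\vartheta\to0$ proves (4.4).

*Step 2: lower bound.* Write $u=u^\dagger$. By Step 1, $J(u)=O(\ell^{2\alpha})=o(\ell^d)$ and $\|u\|\le C\ell^{\alpha-q}$. By Lemma 4.2 we may assume that $u$ converges locally uniformly to a solution $\bar u$. We claim that

$$\liminf\ell^{-2\alpha}J(u)\ge E\big(\omega(\bar u(0))\big).\tag{4.6}$$

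Fix $0<a<\omega(\bar u(0))$. Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, equal to $1$ near the origin, such that $\omega(\bar u)>a$ on its support. Put $H=\chi\mathcal P(u)$, so that $\chi\rho=H-\chi f$.

Since $u$ is locally bounded uniformly in $M$,

$$\|\chi u^3\|_{H^s}+\|H\|_{H^q}\le C\|u\| .$$

In particular, $h^q\|H\|_{H^q}+h^t\|\chi f\|_{H^t}=o(\ell^\alpha)$. The residual tends to zero uniformly on the support of $\chi$. Hence (2.4) and Lemma 4.1 give

$$\langle D(u)\rangle_\Omega\ge a\|H-\chi f\|_{L^2}^2-o(\ell^{2\alpha}).\tag{4.7}$$

Let $B=(\sigma^{-2}-\Delta)^{q/2}$, and write

$$BH=-\chi B\Delta u-[B,\chi]\Delta u+B(\chi u^3).$$

The first term has $L^2$ norm at most $\|u\|$. The other two have $H^1$ norm at most $C\|u\|$. On the frequency region $Z=\{|\xi|\ge\ell^{-1/2}\}$ we thus have

$$\int_Z|\xi|^{2q}|\hat H|^2\,d\xi\le(1+C\ell^{1/2})^2\|u\|^2 .$$

Combine this with (4.7), and minimize over $\hat H(\xi)$ at each frequency:

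$$\begin{aligned}J(u)&\ge\int_Z\Big(|\ell\xi|^{2q}|\hat H|^2+a\,|\hat H-\widehat{\chi f}|^2\Big)d\xi-o(\ell^{2\alpha})\\&\ge\int_Z\frac{a|\ell\xi|^{2q}}{a+|\ell\xi|^{2q}}\,|\widehat{\chi f}|^2\,d\xi-o(\ell^{2\alpha}).\end{aligned}$$

By (4.3), the last integral is $(E(a)+o(1))\ell^{2\alpha}$. Letting $a$ increase to $\omega(\bar u(0))$ proves (4.6).

*Step 3: the limit.* Since $E$ is strictly increasing, (4.4) and (4.6) give $\omega(\bar u(0))\le\omega(w(0))$. By the definition of $\omega$, this means $|\bar u(0)|\ge|w(0)|$ for every $w\in\mathcal W$. Lemma 4.3 now gives $\bar u=u_\infty$. ∎

## 5. Concluding Remarks

Once a nugget is present, the RKHS hypothesis of [1] cannot be replaced by smoothness of the solution and density of the points alone. The number of boundary points must also grow quickly enough. We close with three comments on the scope of this conclusion.

### 5.1. A Remedy

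A fixed share of boundary points satisfies the condition on $M_\partial$ in each of our positive theorems. The random designs of [1, §3.5] already have this property. Reading the answer from the variables $z_m^{(1)}$ does not help. For (1.1), we have $|z^{(1)}_m-u^\dagger(x_m)|^2\le D\le C\rho^2$ at interior points, so these variables have the same limits on compact subsets of $\Omega$.

### 5.2. Size of the Effect

Our results are asymptotic, and for Gaussian kernels the failure sets in very slowly. A $32\times32$ grid with $\eta=10^{-13}$ has $\Lambda_M\approx0.2$. The theorems are therefore consistent with the accurate computations in [1]. We do not claim that Theorem 1.3 accounts for the gap observed there at moderate $M$.

### 5.3. Cases Not Covered

We have not treated $\eta=0$, lengthscales that vary with $M$, or local minimizers found by Gauss–Newton iteration. For Gaussian kernels, the limit when $\Lambda_M$ tends to a positive constant remains open. So does the question of which element of $\mathcal C$ is selected when no entire solution exists.
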